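\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hyp}{Hypothesis}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tri}{\mathcal{T}}
\newcommand{\tin}{\mathcal{T}^{\mathrm{in}}}
\newcommand{\Haus}{\mathcal{H}^2}
\newcommand{\mudis}{\boldsymbol{\mu}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mdiv}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title{The $BV$ matching problem for functional shapes on degenerate
triangulations: $\Gamma$-convergence, area and curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

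\begin{document}
\maketitle

\begin{abstract}
The matching energy for functional shapes with a $BV$ penalty is known to be
the $\Gamma$-limit of its piecewise affine discretizations when the
triangulations are shape regular and their normals converge uniformly at first
order.

We show that neither assumption is needed on a surface of positive Gaussian
curvature. Let the triangulations be uniformly Lipschitz graphs over the
surface, or be inscribed in it, with triangles of arbitrary shape. Then
$\Gamma$-convergence holds for every target if and only if the total areas
converge. The same equivalence holds on any surface if the mean circumradius
tends to zero.

The curvature assumption is close to optimal. Every surface whose curvature is
nonpositive on some open set has inscribed triangulations with convergent
normals and areas for which $\Gamma$-convergence fails.
\end{abstract}

\section{Introduction}

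\paragraph{Context and previous work.}
A functional shape, or fshape, is a surface $X\subset\R^3$ together with a
scalar signal $f$. Charlier, Charon and Trouv\'e \cite{CCT} compare such
objects by means of functional varifolds $\mu_{(X,f)}$. Nardi, Charlier and
Trouv\'e \cite{NCT} study the matching energy
\[
E(f)=\|f\|_{BV(X)}+\|\mu_{(X,f)}-\mu_{(Y,g)}\|^2
\]
and its discretization $E_h$ by piecewise affine signals on triangulations
$\tri_h$ at distance $O(h)$ from $X$. They prove that $E_h$ $\Gamma$-converges
to $E$ and that the minimizers converge \cite[Theorems 7.3 and 7.4]{NCT}. Two
geometric assumptions are used: the normals of $\tri_h$ differ from those of
$X$ by $O(h)$ uniformly, and the triangles are uniformly shape regular. A
$\Gamma$-convergence result for the registration of varifolds without signal
can be found in \cite{HC}.

The first assumption rules out the Schwarz lantern. The link between normals
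and areas is analysed in \cite{MT,HPW,KTarea}. In particular, Hildebrandt,
Polthier and Wardetzky \cite{HPW} prove that convergence of normals, of area
elements and of metrics are equivalent. This equivalence concerns the geometry
of the polyhedron, and does not tell whether its piecewise affine functions can
approximate a given signal.

That is the purpose of the second assumption. In the theory of finite elements
it has been weakened to the maximum angle condition \cite{BA} and to the
circumradius condition of Kobayashi and Tsuchiya \cite{KT}. These conditions
are not necessary \cite{HKK}, and degenerate triangles can be allowed if they
are suitably isolated, clustered or covered \cite{Kucera,DLL,KTthin}. On flat
domains some restriction is unavoidable, because the method may diverge
\cite{BA,Oswald,Kucera}. All these sufficient conditions constrain the shape of
the triangles or the arrangement of the degenerate ones.

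\paragraph{Contributions.}
We show that the need for such a constraint is governed by the sign of the
Gaussian curvature $K$ of $X$.

Suppose that $K>0$ and that the $\tri_h$ are uniformly Lipschitz graphs over
$X$. For a closed surface this only means that the angle between corresponding
normals stays away from $\pi/2$. We prove (Theorems \ref{main} and
\ref{minima}) that the following are equivalent:
\begin{itemize}
\item the area of $\tri_h$ converges to the area of $X$;
\item $E_h$ $\Gamma$-converges to $E$ for every target;
\item $\min E_h\to\min E$ for every target.
\end{itemize}
Nothing is assumed about the shape, number or arrangement of the triangles. The
vertices need not lie on $X$, the normals need not converge uniformly, and $X$
may have a boundary and need not be a graph or simply connected. If the
vertices lie on the surface, the Lipschitz bound can be dropped too. For
uniformly Lipschitz triangulations of a closed surface of arbitrary curvature,
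it is enough to control the circumradii near the set $\{K\le0\}$. A more
elementary case, in which the mean circumradius tends to zero, already contains
the two theorems of \cite{NCT}.

Conversely, suppose that $K\le0$ on a nonempty open set. We construct inscribed
triangulations for which the errors on position, normals and area are all
$O(h)$, and for which $\Gamma$-convergence fails for every target (Theorem
\ref{counter}).

The difficulty lies in the upper bound, since nodal interpolation is unstable
on these triangulations. We argue by duality. An obstruction to approximation
is represented by a symmetric matrix-valued measure carried by the edges. Its
limit is semidefinite, because of a Jacobian identity. It is also orthogonal to
the second fundamental form, because the areas converge. When $K>0$ it must
therefore vanish. The compactness needed for this argument, and for passing
from charts to the whole surface, comes from an estimate on pairs of points
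sliding along the edges.

Several ingredients are classical. We use Raviart--Thomas fields \cite{RT}, and
our first potential is modelled on the discrete Helmholtz decomposition of
Arnold and Falk \cite{AF}. The Jacobian argument is an instance of the weak
continuity of determinants \cite{Ball}. The two-point estimate is inspired by
the doubling of variables \cite{CIL}, and the use of one strictly convex
function to control all others is in the spirit of Korovkin's theorem. The
counterexample places the mesh of Babu\v{s}ka and Aziz \cite{BA} along
asymptotic curves.

\paragraph{Structure of the paper.}
Section \ref{continuous} recalls the continuous problem. Section
\ref{triangulations} introduces the hypotheses on the triangulations and draws
the consequences of the convergence of areas. Section \ref{discretization}
proves that smooth signals can be approximated. Section \ref{gamma} contains
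the $\Gamma$-convergence theorem, the convergence of minimizers and the
counterexample. The local statement on which Section \ref{discretization} rests
is proved in the Appendix.

\section{$BV$ functions, functional varifolds and the matching problem}
\label{continuous}

\begin{hyp}\label{surface}
$X\subset\R^3$ is a compact, connected, oriented $C^\infty$ surface, whose
boundary may be empty.
\end{hyp}

We write $\|f\|_{BV(X)}=\|f\|_{L^1(X)}+|Df|(X\setminus\partial X)$. This norm
is lower semicontinuous in $L^1(X)$, and its bounded sets are relatively
compact in $L^1(X)$. For every $f\in BV(X)$ there are $F_k\in C^\infty(\R^3)$
such that
\begin{equation}\label{density}
\|F_k-f\|_{L^1(X)}\to0,\qquad \|F_k\|_{BV(X)}\to\|f\|_{BV(X)} .
\end{equation}
See \cite[Chapter 3]{AFP} and \cite[Section 2]{NCT}. For \eqref{density} one
also uses the density in $W^{1,1}(X)$ of functions smooth up to the boundary.

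Let $G(3,2)$ be the Grassmannian of planes in $\R^3$. The functional varifold
of $(X,f)$ is the measure
\[
\mu_{(X,f)}(\varphi)=\int_X\varphi(x,T_xX,f(x))\,d\Haus(x),
\qquad\varphi\in C^1_0(\R^3\times G(3,2)\times\R),
\]
and $\|\cdot\|$ denotes the dual norm of $C^1_0$. Clearly
\begin{equation}\label{varlip}
\|\mu_{(X,f)}-\mu_{(X,f')}\|\le\|f-f'\|_{L^1(X)} .
\end{equation}
Slowly varying test functions show that the total masses of two finite positive
measures $\mu,\mu'$ differ by at most $\|\mu-\mu'\|$.

Given a target fshape $(Y,g)$, put $\nu=\mu_{(Y,g)}$ and
\[
E(f)=\|f\|_{BV(X)}+\|\mu_{(X,f)}-\nu\|^2 ,
\]
with $E=+\infty$ on $L^1(X)\setminus BV(X)$. By the facts above, $E$ has a
minimizer.

\section{Surfaces and triangulations}\label{triangulations}

\subsection{Admissible triangulations}

Extend $X$ to a smooth oriented surface $X^+$ without boundary, with unit
normal $n$. Let $X'$ be a compact connected neighbourhood of $X$ in $X^+$ with
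smooth boundary. If $X$ is closed, then $X=X'=X^+$. Points near $X'$ are
written
\[
p=\pi(p)+d_X(p)\,n(\pi(p)),\qquad\pi(p)\in X^+,
\]
where the projection $\pi$ and the signed distance $d_X$ are smooth.

A \emph{triangulation} is a finite union of nondegenerate flat triangles, any
two of which are disjoint or meet in a common vertex or a common edge. The area
and the circumradius of a triangle $T$ are denoted by $|T|$ and $R_T$. The
index $h$ runs through a sequence tending to zero, and is always taken small
enough. Constants $C$ do not depend on $h$.

\begin{defn}[\textbf{Admissible sequences}]
A sequence of triangulations $\{\tri_h\}_h$ is admissible if
\[
\max_{T\subset\tri_h}\diam T\to0,\qquad \max_{p\in\tri_h}\dist(p,X)\to0,
\]
and $\pi$ maps $\tin_h=\tri_h\cap\pi^{-1}(X)$ bijectively onto $X$. It is
inscribed if all vertices lie on $X^+$. It is uniformly Lipschitz if there is a
constant $L$ such that
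\begin{equation}\label{lipschitz}
|d_X(p)-d_X(q)|\le L\,|\pi(p)-\pi(q)|\qquad\text{for all }h\text{ and all }
p,q\in\tri_h .
\end{equation}
\end{defn}

Let $\alpha_h(p)\in[0,\pi/2]$ be the angle between the normal of $\tri_h$ at
$p$ and $n(\pi(p))$. Thus $|\nabla_{\tri_h}d_X|=\sin\alpha_h$. On $X$ the
function $d_X\circ\pi^{-1}$ is continuous, and its gradient has norm
$(1+o(1))\tan\alpha_h$. Hence, for closed $X$, condition \eqref{lipschitz}
means that $\limsup_h\sup\alpha_h<\pi/2$. If $X$ has a boundary, the condition
also applies to the part of $\tri_h$ that overhangs it.

\begin{hyp}\label{mesh}
The sequence $\{\tri_h\}_h$ is admissible, and one of the following holds.
\begin{itemize}
\item[(A)] The sequence is uniformly Lipschitz. Every $x\in X$ either satisfies
$K(x)>0$, or is an interior point with a neighbourhood in $\R^3$ such that the
largest circumradius of the triangles meeting it tends to zero.
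\item[(B)] The sequence is inscribed, and $K>0$ on $X$.
\item[(C)] $\sum_{T\subset\tri_h}|T|\,R_T\to0$.
\end{itemize}
\end{hyp}

\subsection{Convergence of areas}

Let $J_h$ be the Jacobian of $\pi:\tin_h\to X$, extended by zero to $\tri_h$.

\begin{lem}\label{areas}
Let $\{\tri_h\}_h$ be admissible and suppose that $\Haus(\tri_h)\to\Haus(X)$.
Then
\[
\int_{\tri_h}\big(|1-J_h|+\alpha_h^2\big)\,d\Haus\to0 ,
\]
and $\|F\|_{W^{1,1}(\tri_h)}\to\|F\|_{W^{1,1}(X)}$ for every $F\in C^1(\R^3)$.
\end{lem}

\begin{proof}
The differential $D\pi(p)$ is the orthogonal projection onto $T_{\pi(p)}X^+$,
followed by a map $I+O(|d_X(p)|)$. So $J_h\le(1+o(1))\cos\alpha_h$ uniformly.
The area formula gives $\int_{\tri_h}(1-J_h)=\Haus(\tri_h)-\Haus(X)\to0$. It
follows that $\int|1-J_h|\to0$ and $\int(1-\cos\alpha_h)\to0$. For the last
claim, observe that
\[
|F(p)-F(\pi(p))|+|\nabla_{\tri_h}F(p)-\nabla_XF(\pi(p))|\le C\alpha_h(p)+o(1)
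\quad\text{on }\tin_h,
\]
and change variables.
\end{proof}

\subsection{From the triangulation to the surface}

Let $\PP_1(\tri_h)$ be the space of continuous functions that are affine on
each triangle. For $f\in\PP_1(\tri_h)$ we define the continuous function
$f^\ell=f\circ(\pi|_{\tin_h})^{-1}$ on $X$. The next estimate requires no
information on the normals.

\begin{lem}\label{lift}
If $\{\tri_h\}_h$ is admissible, then
$\|f^\ell\|_{BV(X)}\le(1+o(1))\|f\|_{W^{1,1}(\tri_h)}$, uniformly in
$f\in\PP_1(\tri_h)$.
\end{lem}

\begin{proof}
The map $\pi$ increases lengths and areas on $\tri_h$ by a factor at most
$1+o(1)$. This gives the bound on the $L^1$ norm. The relative boundary of
$\{f^\ell>t\}$ lies in $\pi(\{f=t\})$, so the perimeter of this set is at most
$(1+o(1))\mathcal H^1(\{f=t\})$. Integrate in $t$ and use the coarea formula on
$X$ and on $\tri_h$.
\end{proof}

\section{Discretization}\label{discretization}

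Throughout this section $\{\tri_h\}_h$ is admissible and
$\Haus(\tri_h)\to\Haus(X)$.

\subsection{Discrete functional varifolds}

Let $c_T$ be the barycentre of $T$ and let $V_T\in G(3,2)$ be its direction. As
in \cite{NCT}, we set
\[
\mudis_{(\tri_h,f)}=\sum_{T\subset\tri_h}|T|\,\delta_{(c_T,V_T,f(c_T))},
\qquad f\in\PP_1(\tri_h).
\]

\begin{lem}\label{varifold}
Uniformly in $f\in\PP_1(\tri_h)$,
\[
\|\mudis_{(\tri_h,f)}-\mu_{(X,f^\ell)}\|
\le o(1)\,\big(1+\|\nabla f\|_{L^1(\tri_h)}\big).
\]
\end{lem}

\begin{proof}
Let $\|\varphi\|_{C^1}\le1$ and
$S=\sum_T\int_T\varphi(p,V_T,f(p))\,d\Haus(p)$. Then
\[
|S-\mudis_{(\tri_h,f)}(\varphi)|\le C\max_T\diam T\int_{\tri_h}(1+|\nabla f|).
\]
By the area formula,
$|S-\mu_{(X,f^\ell)}(\varphi)|\le C\int_{\tri_h}(|1-J_h|+|d_X|+\alpha_h)$.
This tends to zero by Lemma \ref{areas}.
\end{proof}

\subsection{Discretization of smooth signals}

\begin{thm}[\textbf{Approximation}]\label{approx}
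Assume Hypothesis \ref{mesh} and $\Haus(\tri_h)\to\Haus(X)$. Then, for every
$F\in C^\infty(\R^3)$,
\[
\min_{f\in\PP_1(\tri_h)}\|F-f\|_{W^{1,1}(\tri_h)}\to0 .
\]
\end{thm}

\begin{proof}[Proof in cases (B) and (C)]
Let $I_h$ be the nodal interpolation operator. We recall the circumradius
estimate (see \cite{KT})
\begin{equation}\label{circum}
\sup_T|\nabla_T(F-I_hF)|\le4R_T\sup_T|D^2F| .
\end{equation}
To check it, consider the vertex opposite the longest edge, with angle
$\theta$. The derivatives of $F-I_hF$ at this vertex along the two edges are at
most $\frac12\diam T\,\sup|D^2F|$. The gradient there is therefore at most
$\sup|D^2F|\diam T/\sin\theta=2R_T\sup|D^2F|$. Since $\diam T\le2R_T$, we get
\eqref{circum}. As $F-I_hF\to0$ uniformly, case (C) follows.

We now reduce (B) to (C). Orient $X$ so that $D^2d_X$ is positive definite on
its tangent planes. The function $d_X$ vanishes at both ends of every edge, so
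the edges are asymptotically tangent by Rolle's theorem. Hence the second
derivative of $d_X$ along any edge, with respect to arclength, is at least some
fixed $\kappa>0$.

Let $H$ be the height of $T$ over its longest edge, and let the foot $p$ of
that altitude divide the edge into lengths $l_1,l_2$. Then
\[
\tfrac{\kappa}{2}\,l_1l_2\le|d_X(p)|\le H\sup_T|\nabla_Td_X| ,
\]
and so
\[
R_T\le\frac{(l_1+H)(l_2+H)}{2H}\le\frac1\kappa\sup_T|\nabla_Td_X|+\diam T
\le\frac1\kappa\inf_T\sin\alpha_h+C\diam T .
\]
Lemma \ref{areas} now gives (C).
\end{proof}

The rest of this section treats case (A).

\subsection{The dual problem}

We parametrize each edge by an affine map $e:[0,1]\to\R^3$ with velocity
$\dot e$. Primes denote derivatives with respect to this parameter $s$.

\begin{lem}\label{dual}
Let $F\in C^\infty(\R^3)$. There are quadratic polynomials $m_e$ with
$m_e(0)=m_e(1)=0$, one for each edge of $\tri_h$, such that the functional
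\[
\Lambda_h(G)=\sum_e\int_0^1m_e\,G''\,ds
\]
satisfies
\[
\Lambda_h(F)=\min_{f\in\PP_1(\tri_h)}\|F-f\|_{W^{1,1}(\tri_h)}+o(1),
\qquad |\Lambda_h(G)|\le C\|G\|_{W^{1,1}(\tri_h)}
\]
for every continuous $G$ that is $C^2$ on each triangle.
\end{lem}

\begin{proof}
By the Hahn--Banach theorem, the minimum is the value at $F$ of a functional
$G\mapsto\int_{\tri_h}(\sigma\cdot\nabla G+\rho G)$ that vanishes on
$\PP_1(\tri_h)$, with $\sigma$ tangential and $|\sigma|,|\rho|\le1$. On each
$T$, replace $\rho$ by its mean $\bar\rho$, and $\sigma$ by the
Raviart--Thomas field
\[
\bar\sigma(x)=\frac1{|T|}\int_T\big(\sigma+\rho\,(\cdot-c_T)\big)
+\frac{\bar\rho}{2}\,(x-c_T).
\]
The integral over $T$ is unchanged when $G$ is affine. So the new functional
$\Lambda_h$ is uniformly bounded and vanishes on $\PP_1(\tri_h)$, and its value
at $F$ has changed by $O(\max\diam T)$.

We have $\mdiv\bar\sigma=\bar\rho$, and the normal component of $\bar\sigma$ is
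constant on each side of $T$. Therefore
$\Lambda_h(G)=\sum_ej_e\int_0^1G\,ds$ for some numbers $j_e$. Put
$m_e=j_e\,s(s-1)/2$ and integrate by parts twice in
$\Lambda_h(G)=\Lambda_h(G-I_hG)$.
\end{proof}

We have to prove that $\Lambda_h(F)\to0$.

\subsection{Charts and potentials}

By \eqref{lipschitz}, $\tri_h$ is the normal graph of an $L$-Lipschitz function
$g_h$ over $\pi(\tri_h)$. Extend $g_h$ to $X'$ with the same Lipschitz
constant, and truncate the extension between
$\pm(\sup_{\tri_h}|d_X|-\dist(\cdot,\pi(\tri_h)))_+$. Set
\[
\Sigma_h=\{y+g_h(y)n(y):y\in X'\}\supset\tri_h .
\]
The map $\pi:\Sigma_h\to X'$ is uniformly bi-Lipschitz. The function $g_h$
vanishes outside a neighbourhood of $X$ that shrinks to $X$. Hence Lemma
\ref{areas} gives
\begin{equation}\label{flat}
\sup_{\Sigma_h}|d_X|\to0,\qquad\int_{\Sigma_h}|\nabla_{\Sigma_h}d_X|^2\to0 .
\end{equation}
For $U\subset X'$ we write $U_h=\Sigma_h\cap\pi^{-1}(U)$.

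Let $x\in X$, and let $P$ be the orthogonal projection onto a plane
sufficiently close to $T_xX$. Near $x$, the map $g_hPn$ tends to zero uniformly
and has a small Lipschitz constant. So, over a small disc $D$ centred at $Px$
and independent of $h$, the surface $\Sigma_h$ is near $x$ the graph of a
uniformly Lipschitz function. We call this piece of $\Sigma_h$ a \emph{chart},
and identify it with $D$ through $P$, respecting orientations.

\begin{lem}\label{convex}
In case (A), if $D$ is small enough, there are $u\in C^\infty(\overline D)$
with $D^2u\ge\kappa I$ for some $\kappa>0$, and uniformly Lipschitz functions
$u_h$ on $D$, affine along each projected edge, such that $u_h\to u$ in
$H^1(D)$.
\end{lem}

\begin{proof}
If $K(x)>0$, let $u$ and $u_h$ be the heights of $X'$ and $\Sigma_h$ over $D$,
measured in the direction that makes $u$ convex. Edges are straight, so $u_h$
is affine along them. By \eqref{flat}, the gradient
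$\nabla_yd_X+\partial_3d_X\,\nabla u_h$ of $y\mapsto d_X(y,u_h(y))$ tends to
zero in $L^2(D)$. The corresponding expression for $u$ vanishes,
$|\partial_3d_X|$ is bounded below, and $u_h\to u$ uniformly. Hence
$\nabla u_h\to\nabla u$ in $L^2(D)$.

Otherwise the chart is covered by triangles whose circumradii tend to zero.
Take $u(y)=|y|^2$ and $u_h=I_hu$, and use \eqref{circum}.
\end{proof}

We now integrate the weights $m_e$ twice. The following definition applies both
on $\Sigma_h\subset\R^3$ and in $\R^2$. In it, $x$ is the position vector in
the ambient space $\R^k$, and $[\,\cdot\,]$ is the trace on the right of an
edge minus the trace on its left.

\begin{defn}[\textbf{Potentials}]
A potential for the weights $m_e$ on an open set is a quadruple
$(\psi,\Psi,\tau,\beta)$ with the following properties. The functions $\psi$
and $\Psi$ take values in $\R$ and $\R^k$, are bounded, and are locally
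Lipschitz off the edges. The one-forms $\tau$ and $\beta$ take values in $\R$
and $\R^k$, and are bounded and measurable. Finally,
\begin{equation}\label{potential}
\begin{aligned}
d\psi&=\tau, & d\Psi&=\psi\,dx+\beta &&\text{off the edges},\\
[\psi]&=m_e', & [\Psi]&=m_e\,\dot e &&\text{on each edge }e.
\end{aligned}
\end{equation}
\end{defn}

Adding $(\lambda,\lambda x+b,0,0)$, with $\lambda\in\R$ and $b\in\R^k$, gives
another potential. A potential on a chart gives a planar potential
$(\psi,P\Psi,\tau,P\beta)$ for the projected edges, with the same weights.

In a planar disc we shall use Stokes' formula in the form
\begin{equation}\label{stokes}
\int_Dd\omega+\sum_e\int_0^1[\omega(\dot e)]\,ds=0 ,
\end{equation}
where $d\omega$ is computed off the edges. Here $\omega$ is a compactly
supported sum of forms $g\,df$ and $g\,\gamma$, where $g$ is bounded with
bounded gradient off the edges, $f$ is Lipschitz, and $\gamma$ is a $W^{1,4}$
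one-form. The formula follows by cutting $D$ into convex pieces along the lines
that carry the edges.

\begin{lem}\label{exist}
On each chart there is a potential with $\|\tau\|_\infty+\|\beta\|_\infty\le C$.
\end{lem}

\begin{proof}
For $\chi\in C_c^\infty(D)$, Lemma \ref{dual} and Poincar\'e's inequality give
$|\Lambda_h(\chi)|\le C\|\nabla\chi\|_{L^1}$. So
$\Lambda_h(\chi)=\int\tau\wedge d\chi$ for some $\tau$ with
$\|\tau\|_\infty\le C$. Let $\delta_e$ be the one-form with measure
coefficients defined by $\int\delta_e\wedge\omega=\int_e\omega$. Since
$\sum_e\int m_e'\chi'=-\Lambda_h(\chi)$, the form $\tau+\sum_em_e'\delta_e$ is
closed. Let $\psi$ be a primitive.

For each ambient coordinate $x_i$, integration along parallel lines in $D$
provides a uniformly bounded $\beta_i$ with $d\beta_i=-\tau\wedge dx_i$.
Formula \eqref{stokes} for $\chi\psi\,dx_i$ reads
\[
\int\psi\,dx_i\wedge d\chi
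=\int\chi\,\tau\wedge dx_i-\sum_e\int_0^1m_e\,\dot e_i\,\chi'\,ds .
\]
Hence $\psi\,dx_i+\beta_i+\sum_em_e\dot e_i\,\delta_e$ is closed. Let $\Psi_i$
be a primitive.
\end{proof}

This lemma gives no uniform bound on $\psi$ or $\Psi$. The next proposition,
proved in the Appendix, describes what happens when $\Psi$ is uniformly
bounded.

\begin{prop}[\textbf{Rigidity of bounded potentials}]\label{local}
Let $D\subset\R^2$ be an open disc. For each $h$, consider finitely many
straight edges in $\R^2$ that meet only at common endpoints, with quadratic
weights $m_e$ vanishing at $0$ and $1$. Assume that there are $u$ and $u_h$ as
in Lemma \ref{convex}. Let $(\psi_h,\Psi_h,\tau_h,\beta_h)$ be potentials on
$D$ such that $\Psi_h$, $\tau_h$ and $\beta_h$ are uniformly bounded. Then:
\begin{itemize}
\item[(i)] $\sum_e\int_0^1m_e\,G''\,ds\to0$ for every $G\in C_c^\infty(D)$;
\item[(ii)] if moreover $\|\tau_h\|_\infty+\|\beta_h\|_\infty\to0$, a
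subsequence of $\Psi_h$ converges in $L^\infty_{\rm loc}(D)$ to a map
$y\mapsto\lambda y+b$, with $\lambda\in\R$ and $b\in\R^2$.
\end{itemize}
\end{prop}

\subsection{From the charts to the surface}

\begin{proof}[Proof of Theorem \ref{approx} in case (A)]
Each point of $X$ is the centre of geodesic discs $U\Subset V\Subset W$ in $X'$
with the following properties for small $h$:
\begin{itemize}
\item $W_h$ lies in a chart;
\item $V_h$ contains two charts with different projection planes, to which
Lemma \ref{convex} applies;
\item $U_h$ lies in both of these charts, over fixed compact subsets of their
discs.
\end{itemize}
Choose finitely many triples $U^j\Subset V^j\Subset W^j$ such that the $U^j$
cover $X$. Let $(\psi^j,\Psi^j,\tau^j,\beta^j)$ be the potential on $W^j_h$
given by Lemma \ref{exist}, and set
\[
A_h=\max_j\ \min_{\lambda\in\R,\ b\in\R^3}\
\|\Psi^j-\lambda x-b\|_{L^\infty(U^j_h)} .
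\]
We normalize the potentials so that each minimum is attained at $\lambda=0$,
$b=0$.

\medskip\noindent\textbf{Bound on the larger discs.} We claim that
\begin{equation}\label{larger}
\|\Psi^j\|_{L^\infty(V^j_h)}\le C(1+A_h).
\end{equation}
Cover $\overline{V^j}$ by finitely many small discs $B\subset W^j$, independent
of $h$ and with connected union. We require that each $B$ either lies in some
$U^i$ or has closure disjoint from $X$, and that one of them lies in $U^j$.

If $B\subset U^i$, we compare the $j$th potential on $B_h$ with the $i$th one.
Otherwise $B_h$ meets no edge, and we compare it with zero. In both cases the
difference has no jumps. By \eqref{potential}, its first component is
$\lambda_B+O(1)$ and its second is $\lambda_Bx+b_B+O(1)$, for some constants
$\lambda_B,b_B$. Thus
\[
|\Psi^j-\lambda_Bx-b_B|\le C+A_h\quad\text{on }B_h .
\]
If $B$ meets $B'$, the diameter of $B_h\cap B'_h$ is bounded below, so
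$|\lambda_B-\lambda_{B'}|+|b_B-b_{B'}|\le C(1+A_h)$. On the disc contained in
$U^j$ we can take $\lambda_B=0$ and $b_B=0$. Connectedness gives
\eqref{larger}.

\medskip\noindent\textbf{Boundedness of $A_h$.} Suppose that $A_h\to\infty$
along a subsequence, and divide all weights and potentials by $A_h$. By
\eqref{larger}, Proposition \ref{local}(ii) applies in the two charts contained
in $V^j_h$. Call their projections $P$ and $P'$. Along a further subsequence,
\[
P(\Psi^j/A_h-\lambda x)\quad\text{and}\quad P'(\Psi^j/A_h-\lambda'x)
\]
converge uniformly on $U^j_h$ to constants, for some $\lambda,\lambda'\in\R$.

Let $a\ne0$ belong to both projection planes. The function $a\cdot x$ is not
constant on $U^j$, so $\lambda=\lambda'$. The linear map $(P,P')$ is injective,
so $\Psi^j/A_h-\lambda x$ converges uniformly on $U^j_h$ to a constant. This
holds for every $j$ and contradicts the definition of $A_h$.

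\medskip\noindent\textbf{Conclusion.} By \eqref{larger}, Proposition
\ref{local}(i) now applies in a chart containing $U^j_h$, with projection $P_j$
and disc $D_j$. Using a partition of unity and cutoffs in the height variable,
write $F=F_0+\sum_jF_j$ with smooth functions on $\R^3$ as follows. The
function $F_0$ vanishes on $X$. On $\Sigma_h$, the function $F_j$ equals
$G_j\circ P_j$ in the $j$th chart, with $G_j\in C_c^\infty(D_j)$, and vanishes
elsewhere.

Then $\Lambda_h(F_j)\to0$. Moreover
$|\Lambda_h(F_0)|\le C\|F_0\|_{W^{1,1}(\tri_h)}\to0$ by Lemma \ref{areas}.
Hence $\Lambda_h(F)\to0$, and Lemma \ref{dual} completes the proof.
\end{proof}

\section{Discrete problem and $\Gamma$-convergence results}\label{gamma}

From now on a \emph{target} consists of a functional varifold $\nu=\mu_{(Y,g)}$
and of finite positive measures $\nu_h$ with $\|\nu_h-\nu\|\to0$. For instance,
let $\mathcal Y_h$ be admissible triangulations of $Y$ with convergent areas,
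and let $g_h\in\PP_1(\mathcal Y_h)$ be bounded in $W^{1,1}$ with
$g_h^\ell\to g$ in $L^1(Y)$. Then Lemma \ref{varifold} and \eqref{varlip} allow
the choice $\nu_h=\mudis_{(\mathcal Y_h,g_h)}$.

The discrete energy is that of \cite{NCT}:
\[
E_h(f)=\int_{\tri_h}\big(|f|+|\nabla_{\tri_h}f|\big)\,d\Haus
+\|\mudis_{(\tri_h,f)}-\nu_h\|^2,\qquad f\in\PP_1(\tri_h).
\]
It is continuous and coercive on a finite-dimensional space, so it has a
minimizer.

\begin{defn}[\textbf{$\Gamma$-convergence}]
For $f_h\in\PP_1(\tri_h)$, we write $f_h\to f$ if $f_h^\ell\to f$ in $L^1(X)$.
We say that $E_h$ $\Gamma$-converges to $E$ if, for every $f\in BV(X)$, all
sequences $f_h\to f$ satisfy $\liminf E_h(f_h)\ge E(f)$, and at least one
satisfies $\limsup E_h(f_h)\le E(f)$.
\end{defn}

\begin{thm}[\textbf{$\Gamma$-convergence}]\label{main}
Under Hypotheses \ref{surface} and \ref{mesh}, the energies $E_h$
$\Gamma$-converge to $E$ for every target if and only if
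$\Haus(\tri_h)\to\Haus(X)$.
\end{thm}

\begin{proof}
Assume first that the areas converge. If $f_h\to f$ and
$\|f_h\|_{W^{1,1}(\tri_h)}$ is bounded, then Lemma \ref{varifold} and
\eqref{varlip} give
\begin{equation}\label{attach}
\|\mudis_{(\tri_h,f_h)}-\nu_h\|\to\|\mu_{(X,f)}-\nu\| .
\end{equation}

\noindent\textbf{Lower bound.} Let $f_h\to f$. We may pass to a subsequence
that realizes the lower limit, and assume that this limit is finite. The
inequality then follows from \eqref{attach}, Lemma \ref{lift} and the lower
semicontinuity of the $BV$ norm.

\medskip\noindent\textbf{Upper bound.} By \eqref{density}, \eqref{varlip} and a
diagonal argument, it is enough to treat $f=F|_X$ with $F\in C^\infty(\R^3)$.
Theorem \ref{approx} gives $f_h\in\PP_1(\tri_h)$ with
$\|f_h-F\|_{W^{1,1}(\tri_h)}\to0$. Since $J_h\le1+o(1)$, we have $f_h\to f$. By
Lemma \ref{areas}, $\|f_h\|_{W^{1,1}(\tri_h)}\to\|f\|_{BV(X)}$. Together with
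\eqref{attach} this yields $E_h(f_h)\to E(f)$.

\medskip\noindent\textbf{Necessity.} Take $\nu=\mu_{(X,0)}$, so that $E(0)=0$.
A recovery sequence for $f=0$ satisfies
$\|\mudis_{(\tri_h,f_h)}-\nu\|\to0$. The masses of these two measures are
$\Haus(\tri_h)$ and $\Haus(X)$, so the areas converge.
\end{proof}

\begin{thm}[\textbf{Convergence of minimizers}]\label{minima}
Under Hypotheses \ref{surface} and \ref{mesh}, we have $\min E_h\to\min E$ for
every target if and only if $\Haus(\tri_h)\to\Haus(X)$. In that case, if $f_h$
minimizes $E_h$, every subsequence of $\{f_h^\ell\}_h$ has a further
subsequence converging weakly-$*$ in $BV(X)$ to a minimizer of $E$.
\end{thm}

\begin{proof}
Suppose that the areas converge. The upper bound gives
$\limsup\min E_h\le\min E$. By Lemma \ref{lift}, the functions $f_h^\ell$ are
bounded in $BV(X)$. Any subsequence therefore has a weak-$*$ limit point $f$,
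and along the corresponding further subsequence the lower bound gives
$\min E\le E(f)\le\liminf\min E_h$. Both conclusions follow.

Conversely, for $\nu=\mu_{(X,0)}$ the convergence of the minima gives
$\min E_h\to0$. We conclude by comparing masses as before.
\end{proof}

\begin{rem}[\textbf{Comparison with the shape regular case}]
In the setting of \cite{NCT}, the distance to $X$ is $O(h)$, the areas
converge, and shape regularity gives $R_T=O(h)$. So case (C) applies. Our proof
of that case uses only $C^2$ regularity of $X$, and thus recovers
\cite[Theorems 7.3 and 7.4]{NCT}.
\end{rem}

\begin{rem}[\textbf{Convex polyhedra}]
Let $X$ be a closed convex surface with $K>0$. Let $\tri_h$ be boundaries of
convex polytopes converging to $X$ in the Hausdorff distance, with faces
triangulated in any way. The faces shrink by strict convexity, the normals
converge uniformly, and area is continuous on convex bodies. Case (A)
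therefore gives $\Gamma$-convergence without further assumptions.
\end{rem}

We finally show that the curvature assumption cannot be removed.

\begin{thm}[\textbf{Failure in nonpositive curvature}]\label{counter}
Let $X$ satisfy Hypothesis \ref{surface}, and suppose that $K\le0$ on a
nonempty open subset. Then there are $f\in BV(X)$ and an admissible, inscribed,
uniformly Lipschitz sequence $\{\tri_h\}_h$ such that
\[
\max_T\diam T+\max_{\tri_h}\dist(\cdot,X)+\sup\alpha_h
+|\Haus(\tri_h)-\Haus(X)|=O(h),
\]
and such that $E_h(f_h)\to+\infty$ for every target and every sequence
$f_h\to f$.
\end{thm}

\begin{proof}
\textbf{Coordinates.} Some open subset of $X$ carries a smooth field of
asymptotic directions. This is clear near a point where $K<0$. If $K=0$ on an
open set, then on a smaller open set the second fundamental form has constant
rank $0$ or $1$, and the claim is clear again. A flow box gives a smooth
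embedding $\varphi$ of $Q=[0,1]^2$, with coordinates $(s,t)$, into
$X\setminus\partial X$, such that $\varphi_{ss}$ is tangent to $X$.

Take a smooth triangulation of $X'$ by a finite complex $\mathcal K$
\cite[Theorem 10.6]{Munkres}, and identify one of its triangles with
$\{s,t\ge-1,\ s+t\le3\}\supset Q$. Two equally oriented embeddings of a disc in
the interior of a connected surface differ by a diffeomorphism
\cite[Chapter 8]{Hirsch}. Reversing $t$ if necessary, we may thus assume that
the triangulating map extends $\varphi$. We still denote it by
$\varphi:|\mathcal K|\to X'$.

\medskip\noindent\textbf{The triangulations.} Fix a large integer $k$. Let
$1/h$ be a multiple of $2k$, and put $H=kh^2$. Subdivide each triangle of
$\mathcal K$ uniformly into $(5/h)^2$ triangles. Then retriangulate $Q$ as
follows, keeping its boundary vertices.

On the row $t=jH$, place vertices at $s=h,2h,\dots,1-h$ if $j$ is even, and at
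$s=h,\frac32h,\frac52h,\dots,1-\frac32h,1-h$ if $j$ is odd. Join consecutive
rows in a zigzag. This produces isosceles triangles of base $h$ and height $H$,
with a right triangle at each end of the strip. The two remaining columns
consist of squares of side $h$. Triangulate each of them by a fan from a corner
on $\{s=0\}$ or $\{s=1\}$; the resulting angles are at most $3\pi/4$.

Let $\varphi_h$ be the piecewise affine interpolant of $\varphi$. On the
isosceles triangles, Taylor's formula gives
\[
\partial_s\varphi_h=\varphi_s+O(h),\qquad
\partial_t\varphi_h=\varphi_t\pm\frac1{8k}\,\varphi_{ss}+O(h).
\]
All other triangles have circumradius $O(h)$, and there
$D\varphi_h=D\varphi+O(h)$ by \eqref{circum}. Since $\varphi_{ss}$ is tangent,
for large $k$ the image triangles are nondegenerate and their normals have
error $O(h)$.

The map $\Theta_h=\pi\circ\varphi_h\circ\varphi^{-1}$ differs from the identity
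of $X'$ by a map of size $O(h^2)$ and Lipschitz constant at most
$C/k+O(h)\le\frac12$. So $\Theta_h$ is uniformly bi-Lipschitz, and its image
contains $X$ by degree theory. In particular $\varphi_h$ is an embedding. Let
$\tri_h$ consist of the image triangles whose projection meets $X$. All the
geometric claims follow.

\medskip\noindent\textbf{The energy.} Suppose that $f_h\to f$ and that
$E_h(f_h)\le C$ along a subsequence. Then $v_h=f_h\circ\varphi_h$ is bounded in
$W^{1,1}(Q)$. Since $v_h=f_h^\ell\circ\Theta_h\circ\varphi$ on $Q$, it
converges to $v=f\circ\varphi$ in $L^1(Q)$.

Consider a vertex $(s,jH)$ with $2h<s<1-2h$, and let $\gamma$ be the jump of
the slope of $v_h(\cdot,jH)$ at $s$. The function $v_h(\cdot,(j+1)H)$ is affine
on $[s-h/2,s+h/2]$. By scaling,
\[
|\gamma|\,h^2\le C\int_{s-h/2}^{s+h/2}|v_h(\cdot,(j+1)H)-v_h(\cdot,jH)| .
\]
Summing over these vertices, for $jH<1$, gives
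$H\sum|\gamma|\le Ck\int_Q|\partial_tv_h|\le C$. Define
$\bar v_h(s,t)=v_h(s,jH)$ for $jH\le t<(j+1)H$. Then $\bar v_h\to v$ in
$L^1(Q)$, and $\partial_{ss}\bar v_h$ has bounded mass in
$(2h,1-2h)\times(0,1)$. Hence $\partial_{ss}v$ is a finite measure in the
interior of $Q$.

This is false when $f$ is the indicator function of
$\varphi([0,\frac12]\times[0,1])$, which belongs to $BV(X)$.
\end{proof}

\begin{rem}[\textbf{Remaining cases}]
Two questions are not settled here. The first is whether the Lipschitz bound in
(A) can be removed when the vertices do not lie on the surface. The second
concerns surfaces with $K\ge0$ whose curvature vanishes on a nonempty, nowhere
dense set. For these, Theorem \ref{counter} does not apply, while Theorem
\ref{main} still requires a condition on the circumradii.
\end{rem}

\section*{Appendix: Rigidity of bounded potentials}
\renewcommand{\theequation}{A.\arabic{equation}}
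\setcounter{equation}{0}

\begin{proof}[Proof of Proposition \ref{local}]
We write $a\times b=a_1b_2-a_2b_1$, and identify $\beta=(\beta_1,\beta_2)$ with
the matrix whose rows are $\beta_1$ and $\beta_2$. Put $w_h=u-u_h$. These
functions are uniformly Lipschitz and tend to zero in $H^1(D)$, so
$\varepsilon_h=\|w_h\|_\infty\to0$. Along every edge,
\begin{equation}\label{wconvex}
w_h''=D^2u(\dot e,\dot e)\ge\kappa|\dot e|^2 .
\end{equation}
We omit the index $h$ from the potentials in Steps 0, 1 and 3.

\medskip\noindent\textbf{Step 0: a regular choice of $\beta$.}
Apply \eqref{stokes} to $\Psi_i\,d\chi+\chi\psi\,dy_i$, with
$\chi\in C_c^\infty(D)$. The jump along $e$ is $(\chi m_e)'\dot e_i$, which has
integral zero. We obtain $d\beta_i=-\tau\wedge dy_i$ in the sense of
distributions on $D$.

The Newtonian potential provides $\tilde\beta$ with $d\tilde\beta=d\beta$ and
$\|\tilde\beta\|_{W^{1,4}(D)}\le C\|\tau\|_\infty$. Then
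$\tilde\beta-\beta=d\theta$ with
$\|\theta\|_{W^{1,\infty}}\le C(\|\tau\|_\infty+\|\beta\|_\infty)$. Replacing
$(\Psi,\beta)$ by $(\Psi+\theta,\tilde\beta)$ affects neither the hypotheses
nor the conclusions. We may therefore assume that
\[
\|\beta\|_{W^{1,4}(D)}+\|\beta\|_\infty+\|d\beta\|_\infty\le C\|\tau\|_\infty .
\]
In particular $\beta$ is continuous, and $\Psi$ is $C^1$ up to each side of
each edge. Moreover $\Psi$ is continuous at the vertices, where its jumps
vanish.

\medskip\noindent\textbf{Step 1: a two-point estimate.}
Let $D'\Subset D$. We claim that, for distinct $p_0,q_0\in D'$ off the edges
and a unit vector $a\perp p_0-q_0$,
\begin{equation}\label{twopoint}
|(\Psi(p_0)-\Psi(q_0))\cdot a|\le C\big(|p_0-q_0|+\varepsilon_h\big)^{1/3}.
\end{equation}
Rotate the coordinates so that $p_0$ is vertically above $q_0$; we must then
estimate the component $\Psi_1$. Put $r=|p_0-q_0|$ and
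$\delta=(r+\varepsilon_h)^{1/3}$. Since $\Psi$ is bounded, we may assume that
$\delta<1$ and that the closed disc $B$ of centre $p_0$ and radius $\delta$
lies in $D$. Note that $r<\delta$.

Starting from $(p_0,q_0)$, we move a pair of points $(p,q)$ in $B$, keeping $p$
vertically above $q$ or equal to it. Let $\Psi_1(p^+)$ be the trace from above
and $\Psi_1(q^-)$ the trace from below. Let $\mathcal I$ be the integral of
$\beta_1$ along the path travelled by $p$, minus its integral along the path
travelled by $q$. Define
\begin{align*}
\mathcal F={}&\Psi_1(p^+)-\Psi_1(q^-)-\mathcal I
-c_1\big(|p-p_0|^2+|q-p_0|^2\big)\\
&+c_2\big(w_h(p)+w_h(q)\big)-c_3|p-q|,
\end{align*}
where
\[
c_1=2\|\Psi\|_\infty\delta^{-2},\qquad
c_2=(2c_1+\|\tau\|_\infty)/\kappa,\qquad
c_3=c_2\Lip(w_h)+2c_1\delta .
\]
All three constants are $O(\delta^{-2})$.

Call a point \emph{blocked} if it lies in the relative interior of a
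nonvertical edge. We stop as soon as one of the two points reaches
$\partial B$, or $p=q$ is not blocked. Until then we make the following moves.

\emph{Vertical move.} If one of the points is not blocked, move it towards the
other until it becomes blocked or meets the other point. During this move
$\Psi_1(p^+)-\Psi_1(q^-)-\mathcal I$ is constant. Indeed
$d\Psi_1-\beta_1=\psi\,dy_1$, and $\Psi_1$ has no jump at vertices or across
vertical edges. By the choice of $c_3$, the quantity $\mathcal F$ does not
decrease.

\emph{Sliding move.} If both points are blocked, let them slide along their
edges with a common abscissa $z$. Here $z$ ranges over the largest closed
interval on which both points stay on these edges and in $B$. Edges do not
cross, so $p$ stays above $q$ and $|p-q|$ is affine in $z$. We have
\[
\frac{d}{dz}\big(\Psi_1(p^+)-\Psi_1(q^-)-\mathcal I\big)=\psi(p^+)-\psi(q^-).
\]
The right-hand side has Lipschitz constant at most
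$\|\tau\|_\infty(|dp/dz|+|dq/dz|)$, and both speeds are at least $1$. By
\eqref{wconvex} and the choice of $c_2$, the function $\mathcal F$ is convex in
$z$. We move to an end of the interval at which $\mathcal F$ is not smaller
than its current value. There, one of the points is a vertex or lies on
$\partial B$.

\emph{Termination.} For nonvertical edges, write $e\prec e'$ if some vertical
line meets their relative interiors with $e$ strictly below $e'$. This relation
has no cycles, as is true for any finite family of disjoint segments in the
plane \cite{GY}. To apply that result, shorten each edge slightly. The
successive edges on which $q$ is blocked increase for $\prec$, and those on
which $p$ is blocked decrease. After each sliding move, either the process
stops or one of these two edges changes. Hence there are finitely many moves.

\emph{Estimate of $\mathcal I$.} Close the two paths into a loop by adding the
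initial and final vertical segments. Let $y$ be a point with generic abscissa,
not on an edge. The winding number of the loop around $y$ is, up to sign, the
signed number of times that the segment $[q,p]$ passes over $y$.

The passages of this segment across the vertical line through $y$ alternate in
direction. Since $\prec$ has no cycles, the height of $q$ at these passages is
nondecreasing and that of $p$ is nonincreasing. The passages that cover $y$
thus form an initial run, and the winding number belongs to $\{-1,0,1\}$. It
vanishes outside $B$. By Stokes' theorem, at the end of the process
\[
|\mathcal I|\le|B|\,\|d\beta_1\|_\infty+3\delta\|\beta_1\|_\infty\le C\delta .
\]

\emph{Conclusion.} If we stopped on $\partial B$, the term with $c_1$ dominates
$\Psi_1(p^+)-\Psi_1(q^-)$. Otherwise this difference is zero. In both cases the
final value of $\mathcal F$ is at most $C\delta+2c_2\varepsilon_h$. Comparing
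with the initial value, we get
\[
\Psi_1(p_0)-\Psi_1(q_0)\le C\delta+4c_2\varepsilon_h+c_1r^2+c_3r\le C\delta .
\]
Changing the sign of the weights and of the potential gives the opposite
inequality. This proves \eqref{twopoint}.

\medskip\noindent\textbf{Step 2: compactness of $\Psi_h$.}
Let $p,q$ lie off the edges in a compact subset of $D$, with $|p-q|<\varrho$
and $\varrho$ small. Let $a$ be a unit vector such that
$y=p+\varrho a^\perp$ is off the edges; this excludes finitely many $a$. There
is a unit vector $a'\perp y-q$ with $|a-a'|\le2|p-q|/\varrho$. Apply
\eqref{twopoint} to $(p,y,a)$ and to $(y,q,a')$, and use the boundedness of
$\Psi_h$. Taking the supremum over $a$, we find
\[
|\Psi_h(p)-\Psi_h(q)|\le C(\varrho+\varepsilon_h)^{1/3}+C|p-q|/\varrho .
\]
By the Arzel\`a--Ascoli argument, a subsequence of $\Psi_h$ converges in
$L^\infty_{\rm loc}(D)$.

\medskip\noindent\textbf{Step 3: a Jacobian identity.}
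For $\chi\in C_c^\infty(D)$, define
\begin{align*}
\mathcal J(\Psi,\beta;\chi)={}&-\int_D\Big(\tfrac12D^2\chi(\Psi,\Psi)
+(\nabla\chi\cdot\Psi)\mdiv\Psi\Big)\,dy\\
&+\int_D\Big(\Psi_1\,d(\chi\beta_2)-\Psi_2\,d(\chi\beta_1)
+\chi\,\beta_1\wedge\beta_2\Big).
\end{align*}
Wherever $\Psi$ is regular, direct differentiation shows that
$\chi\det(D\Psi-\beta)$ minus the integrand of $\mathcal J$ equals $d\omega$,
with
\[
\omega=\tfrac12\chi\,\Psi\times d\Psi
+\tfrac12(\nabla\chi\cdot\Psi)\,\Psi\times dy-\chi\,\Psi\times\beta .
\]
By density it follows that
\begin{equation}\label{smoothdet}
\mathcal J(\Psi,\beta;\chi)=\int_D\chi\det(D\Psi-\beta)
\qquad\text{if }\Psi\in H^1_{\rm loc}(D),\ \beta\in W^{1,4}(D).
\end{equation}

Now let $\Psi$ belong to one of our potentials. Its jumps are parallel to the
edges, so $\mdiv\Psi=2\psi+\tr\beta$ in the sense of distributions. Off the
edges, $\det(D\Psi-\beta)=\psi^2$ and
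\[
2\omega=(\chi\psi+\nabla\chi\cdot\Psi)\,\Psi\times dy-\chi\,\Psi\times\beta .
\]
Along an edge $e$, the function $\eta=\Psi\times\dot e$ has no jump and
satisfies $\eta'=\beta(\dot e)\times\dot e$. By \eqref{potential},
\[
2[\omega(\dot e)]=(\chi m_e'+\chi'm_e)\,\eta
-\chi m_e\,\dot e\times\beta(\dot e)=(\chi m_e\eta)' .
\]
This has integral zero along $e$, so \eqref{stokes} gives
\begin{equation}\label{det}
\mathcal J(\Psi_h,\beta_h;\chi)=\int_D\chi\,\psi_h^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: passage to the limit.}
Taking $\chi=\chi_0^2$ in \eqref{det} gives
$\int\chi_0^2\psi_h^2\le C+C\int|\chi_0\psi_h|$. So $\psi_h$ is bounded in
$L^2_{\rm loc}(D)$. Along a subsequence,
\[
\Psi_h\to\Psi\ \text{in }L^\infty_{\rm loc},\qquad
\psi_h\rightharpoonup\psi\ \text{in }L^2_{\rm loc},\qquad
\beta_h\rightharpoonup\beta\ \text{in }W^{1,4}.
\]
Every term of $\mathcal J$ passes to the limit, and \eqref{det} yields
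\begin{equation}\label{limitdet}
\mathcal J(\Psi,\beta;\chi)\ge\int_D\chi\,\psi^2\qquad\text{for all }\chi\ge0 .
\end{equation}

Let $M_h=\sum_em_e\,\dot e\otimes\dot e\,ds$, a symmetric matrix-valued measure
carried by the edges. Let $\omega$ be a compactly supported sum of forms
$g\,df$ with $f$ and $g$ Lipschitz. Formula \eqref{stokes} for
$\Psi_{h,i}\,\omega$ gives
\begin{equation}\label{moment}
\sum_e\int_0^1m_e\,\dot e_i\,\omega(\dot e)\,ds
=-\int_D\Psi_{h,i}\,d\omega-\int_D(\psi_h\,dy_i+\beta_{h,i})\wedge\omega .
\end{equation}
Taking $\omega=\chi\,dy_l$, we see that $M_h$ converges in distributions to
\begin{equation}\label{M}
M=N\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad N=D\Psi-\psi I-\beta .
\end{equation}
The matrix $M$ is symmetric, which means that $\tr N=0$.

Next we show that
\begin{equation}\label{trace}
M:D^2u=0 .
\end{equation}
Put $\omega_i=2\,\partial_i\chi\,dw_h+w_h\,d(\partial_i\chi)$. By the equality
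in \eqref{wconvex},
\[
\langle M_h,\chi D^2u\rangle=\sum_e\int_0^1m_e\,\chi\,w_h''\,ds
=\sum_e\int_0^1m_e(\chi w_h)''\,ds
-\sum_{i=1}^2\sum_e\int_0^1m_e\,\dot e_i\,\omega_i(\dot e)\,ds .
\]
By \eqref{stokes} applied to $\psi_h\,d(\chi w_h)$, the first sum on the right
equals $\int_D\tau_h\wedge d(\chi w_h)$, which tends to zero. The second sum
tends to zero by \eqref{moment}, because $\omega_i$ and
$d\omega_i=d(\partial_i\chi)\wedge dw_h$ tend to zero in $L^2$. This proves
\eqref{trace}.

\medskip\noindent\textbf{Step 5: conclusion.}
The relations $\tr N=0$ and \eqref{trace} show that
\[
\mdiv\Psi\in L^2_{\rm loc}(D),\qquad\curl(D^2u\,\Psi)\in L^2_{\rm loc}(D).
\]
This first-order system has smooth coefficients and is elliptic. Indeed, if
$\xi\neq0$, $\xi\cdot v=0$ and $\xi\times D^2u\,v=0$, then
$v\cdot D^2u\,v=0$, and so $v=0$. Interior regularity gives
$\Psi\in H^1_{\rm loc}(D)$, and hence $M\in L^2_{\rm loc}(D)$.

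Since $\tr N=0$, we have
$\det(D\Psi-\beta)=\psi^2+\det N=\psi^2+\det M$. By \eqref{smoothdet} and
\eqref{limitdet}, $\det M\ge0$ almost everywhere. So the symmetric matrix
$M(y)$ is semidefinite for almost every $y$. As $D^2u$ is positive definite,
\eqref{trace} forces $M=0$.

The argument applies to any subsequence, so $M_h\to0$ in distributions along
the whole sequence. This is (i), because
$\sum_e\int m_eG''\,ds=\langle M_h,D^2G\rangle$. In case (ii) we have
$\beta=0$, and \eqref{M} gives $d\Psi_i=\psi\,dy_i$ for $i=1,2$. Then
$d\psi\wedge dy_i=0$ for both $i$. So $\psi$ is a constant $\lambda$, and
$\Psi=\lambda y+b$.
\end{proof}

\end{document}
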